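# Local minimax regret for tree-based dose rules

Claude

*Autonomous unpublished manuscript*

## Summary

Rules that assign a continuous dose are often learned by maximizing a kernel estimator of the mean outcome. We determine how far this approach can be improved when the outcome is bounded, the dose density is known and bounded away from zero and infinity, and the mean response lies in a known Hölder ball of order $\beta>1$ in the dose. No smoothness in the covariates is assumed. At every distribution with nondegenerate noise and a best rule in the class, we bound the local minimax regret above and below by one explicit functional. The bounds differ in constants and in a complexity factor that divides the sample size. The upper bound uses a separate bandwidth for each patient and each pair of rules.

For $\beta\ge2$ and trees of fixed size whose mean outcome has a unique, nondegenerate quadratic peak, the regret is $n^{-r}$ up to a logarithmic factor, where
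$$
r=\min\left(\frac{2\beta-2}{2\beta+1},\ \frac{2\beta}{3\beta+1}\right).
$$
The doses limit the rate when $\beta<(3+\sqrt{13})/2$, and the cut points do so beyond this value. An example with one split shows that, for $\beta>3$, direct maximization with a fixed symmetric, compactly supported Lipschitz kernel loses a power of $n$ for every nonrandom bandwidth sequence tending to zero.

*Some key words*: Bandwidth; Continuous treatment; Decision tree; Local minimax bound; Policy search.

## 1. Introduction

A decision tree is a convenient way to tell a clinician which dose to give to which patient. Learning one is complicated by the fact that almost no patient in a study receives exactly the dose that a candidate tree recommends. Laber & Zhao (2015) dealt with this by spreading the recommended dose with a kernel of bandwidth $h$. Their estimator of the mean outcome has bias of order $h^2$ and variance of order $(nh)^{-1}$. They accordingly chose $h$ of order $n^{-1/5}$, and used it to select both the cut points and the doses.

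Related methods were developed by Chen et al. (2016) and Kallus & Zhou (2018). For smoothness $\beta$ and a class of Vapnik–Chervonenkis dimension $v$, Ai et al. (2024) bound the regret by a multiple of $\{v/(nh)\}^{1/2}+h^\beta$, which gives the rate $n^{-\beta/(2\beta+1)}$. Faster rates are available for the peak of a regression curve (Müller, 1985), for smooth parametric dose rules (Zhu et al., 2020), and for rules that maximize an estimated response surface under growth conditions (Wang et al., 2026). These faster rates do not cover the best tree of a given size, whose cut points converge at a cube-root rate even in ordinary regression (Kim & Pollard, 1990; Banerjee & McKeague, 2007). With binary treatments, direct maximization attains the minimax rate, including under margin conditions (Kitagawa & Tetenov, 2018). One might expect the same for doses once the bandwidth is well chosen.

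We show that this expectation fails, and we identify the attainable rate. Choosing a rule requires only differences between mean outcomes. We find the order of the minimax error for the difference between any two rules, unless they are so close that it is $O(1/n)$. This leads to regret bounds at each individual distribution, for general classes of rules and without a margin condition. For trees with a nondegenerate optimum, the bounds determine the exponent of $n$. With two derivatives, the rate $n^{-2/5}$ suggested by the analysis of Laber & Zhao cannot be improved. With more it can, and with more than three a single bandwidth no longer suffices.

Several tools are borrowed. Matching a linear estimator with a least favourable perturbation follows Donoho & Liu (1991). Benchmarks attached to a single distribution were used by Cai & Low (2015), by Zhu et al. (2016) and Wang et al. (2018) in optimization, and by Mou et al. (2023) to evaluate a fixed rule in a Hilbert space model. Selection by pairwise tests is classical (Birgé, 2006). To our knowledge, the patient-specific bandwidth, the resulting regret functional, the rate for trees and the suboptimality of one bandwidth are new. All proofs are in the Supplementary Material, which follows § 5.

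## 2. Pairwise comparison of dose rules

### 2·1. Optimal dose rules and local regret

The data are $n$ independent copies of $(X,A,Y)\sim P$, with covariates $X\in\mathbb R^p$, dose $A\in[0,1]$ and an outcome $Y$ that we wish to make large. A rule is a map $\pi:\mathbb R^p\to[0,1]$. Put $Q(x,a)=E(Y\mid X=x,A=a)$. Under the causal assumptions of Laber & Zhao (2015, § 2·1), the mean outcome under $\pi$, or value, is $V(\pi)=E[Q\{X,\pi(X)\}]$. The regret within a class $\Pi$ is
$$
R(\pi)=\sup_{\pi'\in\Pi}V(\pi')-V(\pi).
$$
The best unrestricted rule need not belong to $\Pi$.

Fix $\beta>1$ and let $k=\lceil\beta\rceil-1$. For a function $\theta$ on $[0,1]$, define
$$
\|\theta\|_\beta=\max_{0\le j\le k}\sup_a|\theta^{(j)}(a)|+\sup_{a\ne a'}\frac{|\theta^{(k)}(a)-\theta^{(k)}(a')|}{|a-a'|^{\beta-k}} .
$$

**Assumption 1 (Design).** The conditional density $p(a\mid x)$ of the dose is known, and $\varepsilon\le p(a\mid x)\le1/\varepsilon$ for some $\varepsilon>0$.

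**Assumption 2 (Smoothness).** We have $|Y|\le1$ and $\|Q(x,\cdot)\|_\beta\le H$ for every $x$.

**Assumption 3 (Noise).** The variance $\sigma^2(x,a)=\operatorname{var}(Y\mid X=x,A=a)$ is at least $\sigma_0^2>0$.

Assumption 3 is needed only for lower bounds. In § 2, $c$ and $C$ denote positive constants depending only on $(\beta,H,\varepsilon,\sigma_0)$. We write $E_n$ for the sample mean and take suprema and selections to be measurable.

Let $\mathcal N_n(P)$ consist of the distributions $P'$ that have $|Y|\le1$, share the law of $(X,A)$ with $P$, and satisfy
$$
\sup_x\|(Q'-Q)(x,\cdot)\|_\beta\le1,\qquad E\int_0^1(Q'-Q)^2(X,a)\,da\le\frac1n .
$$
Here $Q'$, $V'$ and $R'$ refer to $P'$. The local minimax regret is
$$
M_n(P)=\inf_{\hat\pi}\ \sup_{P'\in\mathcal N_n(P)}E_{P'}R'(\hat\pi).
$$
The infimum covers all estimators with values in $\Pi$, including those designed with knowledge of $P$.

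### 2·2. Patient-specific bandwidths

We use a polynomial kernel that adjusts to the ends of the dose range. Let $\psi_0,\ldots,\psi_k$ be the orthonormal polynomials for the weight $v(1-v)$ on $[0,1]$. For $0<h\le1$, put $l=\min\{\max(a-h/2,0),1-h\}$ and
$$
\kappa_0(s,v)=\{v(1-v)\}_+\sum_{j=0}^k\psi_j(s)\psi_j(v),\qquad
K_h(a,u)=\frac1h\,\kappa_0\Big(\frac{a-l}h,\frac{u-l}h\Big).
$$
For $h/2\le a\le1-h/2$ this is an ordinary symmetric kernel. When $\beta=2$ it is the Epanechnikov kernel there.

Consider two rules $\pi,\pi'$ and a base bandwidth $b\in(0,1]$. Define
$$
\Delta(x)=|\pi(x)-\pi'(x)|,\qquad d_b(x)=\min\{1,\Delta(x)/b\},\qquad h_b(x)=b\,d_b(x)^{1/(\beta+2)}. \tag{1}
$$
Patients on whom the rules nearly agree thus receive a narrower kernel. We estimate $V(\pi)-V(\pi')$ by $E_nZ_b$, where
$$
Z_b(\pi,\pi')=\frac{Y\,[K_{h_b(X)}\{\pi(X),A\}-K_{h_b(X)}\{\pi'(X),A\}]}{p(A\mid X)},
$$
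with $Z_b=0$ if $\Delta(X)=0$. Put
$$
q=\frac{2\beta+1}{\beta+2},\qquad S_b=E\{d_b(X)^q\},
$$
and note that $1<q<\min(2,\beta)$.

**Lemma 1.** *Under Assumptions 1 and 2,*
$$
|EZ_b-\{V(\pi)-V(\pi')\}|\le Cb^\beta S_b,\qquad EZ_b^2\le CS_b/b,\qquad |Z_b|\le C/b .
$$

For $\beta=2$ these are the orders in Lemma 2 of Laber & Zhao (2015), with the bias and the variance each multiplied by $S_b\le 1$. The exponent in (1) is what makes the two factors equal.

### 2·3. The difficulty of a comparison

For $N\ge1$, define
$$
\omega_N(\pi,\pi')=\inf_{0<b\le1}\Big(b^\beta S_b+\frac1{Nb^{\beta+1}}\Big). \tag{2}
$$

**Theorem 1.** *Under Assumptions 1–3, for any two rules with $\omega_n(\pi,\pi')>2/n$,*
$$
c\,\omega_n(\pi,\pi')\le\inf_T\sup_{P'\in\mathcal N_n(P)}E_{P'}\big|T-\{V'(\pi)-V'(\pi')\}\big|\le C\,\omega_n(\pi,\pi'),
$$
*where $T$ ranges over all estimators. The upper bound is attained by $E_nZ_b$ with $b$ minimizing (2).*

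The next lemma is enough to compute $\omega_N$ in our applications.

**Lemma 2.** *The map $b\mapsto b^\beta S_b$ is nondecreasing, $\omega_N\ge1/N$, and*
$$
\omega_N(\pi,\pi'')\le2\{\omega_N(\pi,\pi')+\omega_N(\pi',\pi'')\}, \tag{3}
$$
$$
\omega_N(\pi,\pi')\le2N^{-(\beta-1)/(2\beta+1)}(E\Delta^q)^{1/q}+2/N, \tag{4}
$$
$$
\omega_N(\pi,\pi')\le2N^{-\beta/(2\beta+1)}\operatorname{pr}(\Delta>0)^{(\beta+1)/(2\beta+1)}+2/N, \tag{5}
$$
$$
\omega_N(\pi,\pi')\ge\min\{b^\beta S_b,\ 1/(Nb^{\beta+1})\}\qquad(0<b\le1). \tag{6}
$$

Inequality (4) suits a small change of dose for many patients, and (5) suits a large change for a few.

### 2·4. Selecting a rule

Write $\pi^\circ=\lfloor n\pi\rfloor/n$. Let $J$ be the largest number of distinct vectors $\{\pi^\circ(x_1),\ldots,\pi^\circ(x_{2n})\}$ that $\Pi$ generates on $2n$ points, and put
$$
D=\log(nJ),\qquad \rho=D/n .
$$
For trees with at most $L$ leaves, counting shapes, split variables, cut positions and rounded doses gives $D\le CL\log(np)$. For a class of subgraph dimension $v\ge1$, Sauer's lemma gives $D\le Cv\log n$.

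For each pair of rounded rules, let $\hat S_b=E_nd_b^q$ and $\hat W_b=b^\beta\hat S_b+\rho\,b^{-\beta-1}$. Let $\mathcal B$ be the set of powers of $1/2$ in $[1/n,1]$, and let $C_0$ be a sufficiently large constant depending on $(\beta,H,\varepsilon)$.

**Rule 1.** Say that $\pi$ beats $\pi'$ if $E_nZ_b(\pi^\circ,\pi'^\circ)>C_0\hat W_b$ for some $b\in\mathcal B$.

**Rule 2.** Let $\hat\pi$ be any member of $\Pi$ that no member of $\Pi$ beats. If there is none, choose $\hat\pi\in\Pi$ arbitrarily.

Suppose that $\pi^*$ maximizes $V$ over $\Pi$, and define
$$
\Phi_N(\lambda)=\sup_{\pi\in\Pi}\{\lambda\,\omega_N(\pi,\pi^*)-R(\pi)\}.
$$
This is large when some rule is nearly as good as $\pi^*$ yet hard to compare with it.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $\pi^*$ exists, and that $n\ge\max(16,D)$. Then*
$$
\tfrac14\Phi_n(c)-\frac1n\ \le\ M_n(P)\ \le\ \sup_{P'\in\mathcal N_n(P)}E_{P'}R'(\hat\pi)\ \le\ \Phi_{n/D}(C).
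$$

The estimator uses neither the covariate distribution nor the shape of $V$ near its maximum. By (5), its regret is always at most $C(D/n)^{\beta/(2\beta+1)}$, which is the rate of Ai et al. (2024) up to a logarithm. If two optimal rules differ with positive probability, (6) shows that this exponent cannot be improved. Otherwise the regret can be much smaller.

## 3. Rates for decision trees

### 3·1. Doses and cut points

Fix $p$ and $L\ge2$, and let $\Pi$ be the class of binary trees with axis-parallel splits and at most $L$ leaves. On $[0,1]^p$, each such rule is described, up to a null set, by one of finitely many shapes with $L$ leaves, cut points $\tau\in[0,1]^{L-1}$ and doses $a\in[0,1]^L$. The shape includes the choice of split variables.

**Assumption 4 (Nondegenerate optimum).** The covariates have a density on $[0,1]^p$ that is bounded away from zero and infinity. All maximizers of $V$ define the same rule almost everywhere, and each has $L$ leaves of positive probability with distinct doses. For some $\gamma\ge1$, in a neighbourhood of each maximizer $(\tau^*,a^*)$ within its shape, $R$ lies between two positive multiples of
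$$
\|a-a^*\|^2+\|\tau-\tau^*\|^\gamma .
$$

An interior maximum with a negative-definite Hessian has $\gamma=2$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold with $\beta\ge2$, and put*
$$
r(\beta,\gamma)=\min\left\{\frac{2\beta-2}{2\beta+1},\ \frac{\gamma\beta}{\gamma(2\beta+1)-\beta-1}\right\}.
$$
*There are positive constants $c,C$, which may also depend on $P$, $L$ and $p$, such that for all large $n$*
$$
c\,n^{-r(\beta,\gamma)}\le M_n(P)\le C\,(n^{-1}\log n)^{r(\beta,\gamma)} .
$$
*The estimator of § 2·4 attains the upper bound without knowledge of $\gamma$.*

The first exponent comes from the doses and the second from the cut points. For $\gamma=2$ the second is $2\beta/(3\beta+1)$, and the two agree when $\beta^2-3\beta-1=0$, that is, at $\beta=(3+\sqrt{13})/2$. For $\beta=2$ the exponent is $2/5$ for every $\gamma$.

### 3·2. Examples

Both examples follow the quadratic working model (2) of Laber & Zhao (2015), with $X$ uniform on $[0,1]^p$.

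First let $Q(x,a)=-\{a-\pi_0(x)\}^2/2$, where $\pi_0$ has one interior split and two distinct doses, and take $L=2$. Then $R(\pi)=E\{\pi(X)-\pi_0(X)\}^2/2$, so Assumption 4 holds with $\gamma=1$. The exponent is $(2\beta-2)/(2\beta+1)$, which tends to 1 as $\beta$ grows.

Next let $Q(x,a)=-(a-x_1)^2/2$, so that the ideal dose varies continuously. The best rule with $L$ values divides the range of $x_1$ into $L$ equal intervals and assigns their midpoints. A tree with interval lengths $w_j$ and midpoints $m_j$ has value
$$
-\sum_j\{w_j^3/24+w_j(a_j-m_j)^2/2\}.
$$
Hence Assumption 4 holds with $\gamma=2$ for every $L\ge2$, and the exponent stays below $2/3$ for every $\beta$.

## 4. Direct search with one bandwidth

We now take $p=1$ and $L=2$. For $\vartheta=(\tau,a_1,a_2)\in[0,1]^3$, the rule $\pi_\vartheta$ assigns $a_1$ if $x\le\tau$ and $a_2$ otherwise. Let $\mathcal P$ be the set of distributions for which $X$ and $A$ are independent and uniform on $[0,1]$, $Y\in\{-1,1\}$, Assumption 2 holds, and some maximizer $\vartheta^*$ satisfies
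$$
R(\pi_\vartheta)\ge c_0\|\vartheta-\vartheta^*\|^2\qquad(\vartheta\in[0,1]^3). \tag{7}
$$
Throughout this section $H$ is a sufficiently large constant and $c_0$ a sufficiently small one. The rate in Theorem 3 persists when every alternative must satisfy (7).

**Theorem 4.** *For $\beta\ge2$ and all large $n$,*
$$
c\,n^{-r(\beta,2)}\le\inf_{\bar\pi}\sup_{P\in\mathcal P}E_PR(\bar\pi)\le\sup_{P\in\mathcal P}E_PR(\hat\pi)\le C(n^{-1}\log n)^{r(\beta,2)},
$$
*where $\bar\pi$ ranges over estimators with values in $\Pi$ and $\hat\pi$ is the estimator of § 2·4.*

The value estimator of Laber & Zhao (2015) here takes the form
$$
\hat V_h(\vartheta)=E_n\big[\{Y-g(X)\}\,\kappa_h\{\pi_\vartheta(X),A\}\big],
$$
where $\kappa_h(a,u)=h^{-1}\kappa\{(u-a)/h\}$ for $h\le a\le1-h$. We allow any fixed symmetric Lipschitz function $\kappa$ on $\mathbb R$ that vanishes outside $[-1,1]$ and integrates to one. It may be negative, and so of any order. Any boundary correction that is continuous in $a$ is allowed. The baseline $g$ is any nonrandom function with $|g|\le1$, such as the true $\max_aQ(x,a)$. Let $\tilde\pi_h$ be the rule given by a maximizer $\tilde\vartheta$ of $\hat V_h$, with ties resolved in favour of the smallest $a_1$. Put
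$$
r_1(\beta)=\frac{2\beta-2}{\max(2\beta+1,\ 3\beta-2)} .
$$

**Theorem 5.** *Let $\beta\ge2$, and let $h=h_n\to0$ be nonrandom.*

*(i) If $h=O(n^{-1/5})$, then $\liminf n^{2/5}E_{P_0}R(\tilde\pi_h)>0$ at a fixed $P_0\in\mathcal P$ whose mean response is infinitely differentiable.*

*(ii) If $\beta>3$, then $n^{r'}\sup_{P\in\mathcal P}E_PR(\tilde\pi_h)\to\infty$ for every $r'>r_1(\beta)$.*

*(iii) With $\kappa_h=K_h$ and a suitable bandwidth, $\sup_{P\in\mathcal P}E_PR(\tilde\pi_h)\le C(n^{-1}\log n)^{r_1(\beta)}$.*

Since $r_1(\beta)<r(\beta,2)$ exactly when $\beta>3$, these estimators can attain the minimax exponent if and only if $\beta\le3$. Table 1 compares the exponents. Most of the gain over $2/5$ comes from a higher-order kernel and a bandwidth chosen for regret. The further gain from varying the bandwidth is a small power of $n$.

**Table 1.** *Regret exponents; the last two rows refer to $\mathcal P$*

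| | $\beta=2$ | $\beta=3$ | $\beta=4$ | $\beta=5$ | $\beta\to\infty$ |
|---|---|---|---|---|---|
| Bound without a growth condition | 2/5 | 3/7 | 4/9 | 5/11 | 1/2 |
| Best single bandwidth | 2/5 | 4/7 | 3/5 | 8/13 | 2/3 |
| Minimax | 2/5 | 4/7 | 8/13 | 5/8 | 2/3 |

## 5. Discussion

A dose tree poses two smoothing problems. Adjusting a dose calls for the slope of a response curve, estimated from a whole leaf. Adjusting a cut point calls for the difference between two heights, estimated from a thin strip of patients. Under quadratic growth, the least favourable perturbations for these tasks have widths $n^{-1/(2\beta+1)}$ and $n^{-1/(3\beta+1)}$ in the dose. Formula (1) handles both without being told which task a comparison involves.

The estimator of § 2·4 establishes what is statistically possible. We do not claim that it can be computed efficiently, and it requires $\beta$, $H$ and the dose density. We have not determined whether the logarithms in Theorems 3 and 4 can be removed. Theorem 5 concerns the unnormalized value estimator, and does not cover the ratio form of the purity measure, discontinuous kernels or bandwidths chosen from the data.

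## Supplementary Material

### S1. A deviation inequality

We use Theorem 6 of Maurer & Pontil (2009). Let $\mathcal F$ be a class of $[0,1]$-valued functions, and let $\mathcal C$ be its largest covering number at radius $1/n$ in the maximum norm on $2n$ points. For $n\ge16$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$
Ef-E_nf\le\{18v_n(f)\Lambda/n\}^{1/2}+15\Lambda/(n-1),
$$
where $\Lambda=\log(10\mathcal C/\delta)$ and $v_n$ is the sample variance.

**Lemma S1.** *Let $\mathcal F$ be a class of functions bounded in absolute value by $B$, whose covering number at radius $B/(2n)$ on any $2n$ points is at most $e^{C'D}$, where $D\ge\log n$ and $n\ge16$. With probability at least $1-n^{-2}$,*
$$
|E_nf-Ef|\le C\{(\rho\,Ef^2)^{1/2}+B\rho\}\qquad(f\in\mathcal F),
$$
*where $\rho=D/n$ and $C$ depends only on $C'$.*

*Proof.* Take $B=1$ and apply the cited result to $(1+f)/2$, $(1-f)/2$ and $1-f^2$. Each sample variance is at most $2E_nf^2$. Thus both $|E_nf-Ef|$ and $E_nf^2-Ef^2$ are at most $C\{(\rho E_nf^2)^{1/2}+\rho\}$. The second bound gives $E_nf^2\le2Ef^2+C\rho$, which we substitute into the first. □

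### S2. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $\kappa_0$ is bounded and Lipschitz on $[0,1]\times\mathbb R$, and both $l$ and $a-l$ are 1-Lipschitz in $a$. Hence
$$
|K_h(a,u)-K_h(a',u)|\le Ch^{-1}\min(1,|a-a'|/h), \tag{S1}
$$
and the difference vanishes outside a set of $u$ of length at most $2h$.

For a function $\theta$, put
$$
e(a)=\int K_h(a,u)\theta(u)\,du-\theta(a)=\int_0^1\kappa_0\Big(\frac{a-l}h,v\Big)\theta(l+hv)\,dv-\theta(a).
$$
This vanishes identically when $\theta$ is a polynomial of degree at most $k$. To bound $e$ and $e'$ at a point $a_0$, we may therefore replace $\theta$ by its Taylor remainder at $a_0$. Within distance $h$ of $a_0$, the remainder is at most $C\|\theta\|_\beta h^\beta$ and its derivative is at most $C\|\theta\|_\beta h^{\beta-1}$. It follows that $|e|\le C\|\theta\|_\beta h^\beta$ everywhere and that $|e'|\le C\|\theta\|_\beta h^{\beta-1}$ except at the two corners of $l$. Since $e$ is continuous,
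$$
|e(a)-e(a')|\le C\|\theta\|_\beta\,h^\beta\min(1,|a-a'|/h). \tag{S2}
$$

Now condition on $X=x$ and write $h=h_b(x)$, $d=d_b(x)$. By (1),
$$
\min(1,\Delta/h)=d^{(\beta+1)/(\beta+2)},\qquad h^\beta\min(1,\Delta/h)=b^\beta d^q,\qquad h^{2\beta+1}=b^{2\beta+1}d^q . \tag{S3}
$$
By (S2), the conditional bias is at most $Cb^\beta d^q$. By (S1),
$$
\int[K_h\{\pi(x),u\}-K_h\{\pi'(x),u\}]^2\,du\le Ch^{-1}d^{2(\beta+1)/(\beta+2)}=Cd^q/b, \tag{S4}
$$
and the kernel difference is at most $Cd^{\beta/(\beta+2)}/b$ in absolute value. The result follows from $|Y|\le1$ and $p(a\mid x)\ge\varepsilon$. □

*Proof of Lemma 2.* We have $b^\beta S_b=b^{\beta-q}E\min(b,\Delta)^q$, which is nondecreasing. The second term in (2) is decreasing and at least $1/N$. This gives $\omega_N\ge1/N$ and (6).

The function $d_b$ satisfies the triangle inequality, and $(s+t)^q\le2(s^q+t^q)$. Evaluating (2) for $(\pi,\pi'')$ at the smaller of the minimizing bandwidths for the other two pairs gives (3).

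For (4), put $s=(E\Delta^q)^{1/q}$, so that $S_b\le(s/b)^q$. If $s^q\le1/N$, take $b=1$. Otherwise take $b^{\beta+1}=N^{-1/q}/s$. Because $2\beta+1-q=q(\beta+1)$,
$$
b^\beta(s/b)^q=1/(Nb^{\beta+1})=sN^{-(\beta-1)/(2\beta+1)} . \tag{S5}
$$
For (5), use $S_b\le w=\operatorname{pr}(\Delta>0)$ and take $b=\min\{1,(Nw)^{-1/(2\beta+1)}\}$. □

### S3. Proof of Theorem 1

Let $\varphi(z)=\exp\{-1/(1-z^2)\}$ for $|z|<1$ and $\varphi(z)=0$ otherwise.

**Lemma S2.** *If $\omega_n(\pi,\pi')>2/n$, there are $P_+,P_-\in\mathcal N_n(P)$, with mean responses $Q\pm\xi$, whose $n$-fold products are within total variation distance $1/2$, and for which*
$$
E[\xi\{X,\pi(X)\}-\xi\{X,\pi'(X)\}]\ge c\,\omega_n(\pi,\pi').
$$

*Proof.* The function $b\mapsto nb^{2\beta+1}S_b$ is continuous and tends to zero with $b$. It exceeds one at $b=1$, since $S_1+1/n\ge\omega_n>2/n$. Choose $b$ at which it equals one. Then $\omega_n\le2b^\beta S_b$.

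Let $s(x)$ be the sign of $\pi(x)-\pi'(x)$. For a small constant $\eta>0$, put
$$
\xi(x,a)=\eta\,h_b(x)^\beta\,\varphi\Big[\frac12-\frac{s(x)\{a-\pi(x)\}}{h_b(x)}\Big],
$$
with $\xi=0$ where $\Delta=0$. Since $h_b\le1$, we have $\|\xi(x,\cdot)\|_\beta\le C\eta$. By (S3),
$$
E\int\xi^2(X,a)\,da\le2\eta^2b^{2\beta+1}S_b=2\eta^2/n .
$$
Moreover $\varphi(1/2)-\varphi(1/2+z)\ge c\min(1,z)$ for $z\ge0$. By (S3) again, the expectation in the lemma is at least $c\eta\,b^\beta S_b$.

Define $P_\pm$ by
$$
\frac{dP_\pm}{dP}=1\pm\frac{\xi(X,A)\{Y-Q(X,A)\}}{\sigma^2(X,A)} . \tag{S6}
$$
If $2\eta\le\sigma_0^2$, these are probability distributions with the same law of $(X,A)$ as $P$ and with mean responses $Q\pm\xi$. Their chi-squared divergences from $P$ are at most $C\eta^2/n$. Those of the $n$-fold products are therefore at most $\exp(C\eta^2)-1$. All the requirements hold for small $\eta$. □

The targets under $P_+$ and $P_-$ differ by at least $2c\,\omega_n$, so Le Cam's two-point inequality gives the lower bound in Theorem 1. For the upper bound, apply Lemma 1 with $H+1$ in place of $H$, together with
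$$
\Big(\frac{S_b}{Nb}\Big)^{1/2}\le\frac12\Big(b^\beta S_b+\frac1{Nb^{\beta+1}}\Big) \tag{S7}
$$
at $N=n$. □

### S4. Proof of Theorem 2

*Lower bound.* Take $\pi\in\Pi$ with $\omega_n(\pi,\pi^*)>2/n$, and apply Lemma S2 to $(\pi,\pi^*)$. Then
$$
\sup_\Pi V_++\sup_\Pi V_-\ge V_+(\pi)+V_-(\pi^*)\ge2V(\pi^*)+c\,\omega_n(\pi,\pi^*)-R(\pi).
$$
Every $\bar\pi\in\Pi$ has $V_+(\bar\pi)+V_-(\bar\pi)=2V(\bar\pi)\le2V(\pi^*)$. Therefore
$$
R_+(\bar\pi)+R_-(\bar\pi)\ge c\,\omega_n(\pi,\pi^*)-R(\pi).
$$
Both regrets are nonnegative, and the minimum of the two sample densities has integral at least $1/2$. Integrating against this minimum gives $M_n(P)\ge\{c\,\omega_n(\pi,\pi^*)-R(\pi)\}/4$. For the remaining rules, $c\,\omega_n-R\le2/n$ if we take $c\le1$. This proves the first inequality.

*Upper bound.* Let the data come from $P'\in\mathcal N_n(P)$. Put $N=1/\rho$ and $W_b=b^\beta S_b+\rho b^{-\beta-1}$, so that $W_b\ge\rho\ge1/n$.

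Rounding a rule changes its value by at most $C/n$. It changes $\Delta$ by at most $1/n$, and hence changes $b^\beta S_b$ by at most $2/n$. For each $b\in\mathcal B$, apply Lemma S1 to the functions $Z_b$ and to the functions $d_b^q$, both indexed by pairs of rounded rules. Each class has at most $J^2$ restrictions to $2n$ points. The resulting bounds hold simultaneously with probability at least $1-2|\mathcal B|/n^2\ge1-1/n$, and we work on this event.

Write $S_b^\circ$ for the version of $S_b$ after rounding. As $0\le d_b^q\le1$, we obtain $|\hat S_b-S_b^\circ|\le S_b^\circ/2+C\rho$, so $cW_b\le\hat W_b\le CW_b$. Lemma 1 and (S7) then give, for all pairs and all $b\in\mathcal B$,
$$
|E_nZ_b(\pi^\circ,\pi'^\circ)-\{V'(\pi)-V'(\pi')\}|
\le C\{b^\beta S_b^\circ+(\rho S_b^\circ/b)^{1/2}+\rho/b\}\le C_1\hat W_b . \tag{S8}
$$

Take $C_0=C_1+1$, and choose $\pi^\dagger\in\Pi$ with $R'(\pi^\dagger)\le\rho$. By (S8) no rule beats $\pi^\dagger$, so Rule 2 returns an unbeaten rule. Applying (S8) again,
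$$
V'(\pi^\dagger)-V'(\hat\pi)\le C\min_{b\in\mathcal B}W_b\le C\omega_N(\pi^\dagger,\hat\pi). \tag{S9}
$$
For the last step, rounding $b\in[2/n,1]$ down to a member of $\mathcal B$ multiplies $W_b$ by at most $2^{\beta+1}$. If $b<2/n$, then $W_b\ge n/4>2\ge W_1$.

It remains to pass from $P'$ to $P$. Put $\zeta=Q'-Q$. For any two rules, (S2) shows that replacing $\zeta$ by its kernel smooth changes $E[\zeta\{X,\pi(X)\}-\zeta\{X,\pi'(X)\}]$ by at most $Cb^\beta S_b$. By (S4) and the Cauchy–Schwarz inequality, the smoothed expression is at most $C\{S_b/(nb)\}^{1/2}$ in absolute value. Optimizing over $b$ gives
$$
|(V'-V)(\pi)-(V'-V)(\pi')|\le C\omega_n(\pi,\pi')\le C\omega_N(\pi,\pi'). \tag{S10}
$$

Let $s=\max\{\omega_N(\hat\pi,\pi^*),\omega_N(\pi^\dagger,\pi^*)\}$, so that $s\ge\rho$. By (S9) and (3), $R'(\hat\pi)\le Cs$. By (S10), each $\pi\in\{\hat\pi,\pi^\dagger\}$ has $R(\pi)\le R'(\pi)+Cs$. Thus $R'(\hat\pi)$, $R(\hat\pi)$ and $R(\pi^\dagger)$ are all at most $C_2s$ for some constant $C_2$. Using whichever of the two rules attains $s$,
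$$
\Phi_N(2C_2)\ge2C_2s-C_2s\ge R'(\hat\pi).
$$
The exceptional event adds at most $2/n$ to the expected regret. Since $\omega_N\ge1/n$, the total is at most $\Phi_N(2C_2+2)$. □

### S5. Proof of Theorem 3

Write $r=r(\beta,\gamma)$ and $\alpha=(\beta+1)/(2\beta+1)$. We show that $\Phi_N(\lambda)$ has exact order $N^{-r}$ for each fixed $\lambda>0$. As $r<1$ and $D=O(\log n)$, Theorem 2 then gives the result.

For each shape, $V$ is continuous on a compact parameter set. The maximizers are isolated by Assumption 4, so there are finitely many, and $R$ is bounded away from zero outside their neighbourhoods. By (5), $\omega_N\to0$ uniformly. Only those neighbourhoods therefore matter for large $N$.

Within one of them, pass from $(\tau^*,a^*)$ to $(\tau^*,a)$ and then to $(\tau,a)$. The first step changes every dose by at most $\|a-a^*\|$. The second affects a set of probability at most $C\|\tau-\tau^*\|$. By (3)–(5),
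$$
\omega_N(\pi,\pi^*)\le C\big\{N^{-(\beta-1)/(2\beta+1)}\|a-a^*\|+N^{-\beta/(2\beta+1)}\|\tau-\tau^*\|^\alpha+N^{-1}\big\}. \tag{S11}
$$
Multiply by $\lambda$, subtract $c(\|a-a^*\|^2+\|\tau-\tau^*\|^\gamma)$, and maximize over the two norms. This gives $\Phi_N(\lambda)\le CN^{-r}$.

For the reverse inequality, first change the dose in one leaf, of probability $w_0$, by $s=\eta N^{-(\beta-1)/(2\beta+1)}$, where $0<\eta\le1$. Take $b^{\beta+1}=N^{-1/q}/s$. Then $b\le1$ for large $N$, and $s\le b$ because $\beta\ge2$. Thus $S_b=w_0(s/b)^q$, and (6) and (S5) give
$$
\Phi_N(\lambda)\ge(\lambda w_0\eta-C\eta^2)N^{-(2\beta-2)/(2\beta+1)} .
$$
The coefficient is positive for small $\eta$. This settles $\gamma=1$, for which the second exponent in $r$ equals one.

For $\gamma>1$, also move the cut between two sibling leaves by $w=\eta N^{-\beta/\{\gamma(2\beta+1)-\beta-1\}}$. The dose changes by a fixed positive amount on a set of probability at least $cw$, so $S_b\ge cw$ for all $b$. Since $Nw\to\infty$, we may take $b=(Nw)^{-1/(2\beta+1)}$ in (6). This yields
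$$
\Phi_N(\lambda)\ge(c\lambda\eta^\alpha-C\eta^\gamma)N^{-\gamma\beta/\{\gamma(2\beta+1)-\beta-1\}},
$$
and the coefficient is again positive for small $\eta$. □

### S6. Proof of Theorem 4

On $\mathcal P$, inequality (S11) holds for all $\vartheta$ with a common constant. Combining it with (7) and the upper bound in Theorem 2 proves the last inequality.

For the first, choose infinitely differentiable functions $u$ and $v$ on $[0,1]$ as follows. The function $u$ takes values in $[-1/8,0]$ and vanishes only at $1/4$ and $3/4$, near which it equals $-(a-1/4)^2$ and $-(a-3/4)^2$ respectively. The function $v$ takes values in $[-1/2,1/2]$, and equals $-1/2$ near $1/4$ and $1/2$ near $3/4$. Let $P_0$ have mean response
$$
Q_0(x,a)=u(a)+(x-1/2)v(a),
$$
and take $H\ge1+\sup_{x\in[0,1]}\|Q_0(x,\cdot)\|_\beta$.

The best unrestricted rule is the tree with parameter $\vartheta_0=(1/2,1/4,3/4)$, and no other parameter is optimal. Near $\vartheta_0$,
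$$
R_0(\pi_\vartheta)=\tau(a_1-1/4)^2+(1-\tau)(a_2-3/4)^2+(\tau-1/2)^2/2 .
$$
Thus $V_0$ is strongly concave on a small ball around $\vartheta_0$, and is bounded away from its maximum outside the concentric ball of half the radius. Both properties survive the addition of any function $\zeta(\vartheta)$ with sufficiently small $C^2$ norm. For small $c_0$, all such functions $V_0+\zeta$ therefore satisfy (7), each about its own maximizer.

Consider the perturbations
$$
\xi_1(x,a)=\eta h^\beta\varphi\Big(\frac12+\frac{a-1/4}h\Big),\qquad h=n^{-1/(2\beta+1)},
$$
$$
\xi_2(x,a)=\eta h^\beta\varphi\Big(\frac{a-1/4}h\Big)\varphi\Big(\frac{x-1/2}{h^\beta}\Big),\qquad h=n^{-1/(3\beta+1)} .
$$
Each has $\|\xi_j(x,\cdot)\|_\beta\le C\eta$ and $\iint\xi_j^2\le4\eta^2/n$. The corresponding change in value is
$$
\zeta_j(\vartheta)=\int_0^\tau\xi_j(x,a_1)\,dx+\int_\tau^1\xi_j(x,a_2)\,dx ,
$$
which has $C^2$ norm at most $C\eta$ because $\beta\ge2$. For small $\eta$, the distributions with means $Q_0\pm\xi_j$ hence belong to $\mathcal P$. By the calculation after (S6), their samples are within total variation distance $1/2$.

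A gradient step from $\vartheta_0$ shows that
$$
\sup(V_0\pm\zeta_j)\ge V_0(\vartheta_0)\pm\zeta_j(\vartheta_0)+c\|\nabla\zeta_j(\vartheta_0)\|^2 .
$$
As in § S4, the minimax regret is at least a multiple of $\|\nabla\zeta_j(\vartheta_0)\|^2$. At $\vartheta_0$ we have $|\partial\zeta_1/\partial a_1|\ge cn^{-(\beta-1)/(2\beta+1)}$ and $|\partial\zeta_2/\partial\tau|\ge cn^{-\beta/(3\beta+1)}$, which proves the result. □

### S7. Proof of Theorem 5

We use $P_0$ and $\vartheta_0$ from § S6, and write $\rho=n^{-1}\log n$. Constants may depend on $\kappa$. Whenever Lemma S1 is used below, $h\ge1/n$, there are $O(n)$ possible splits of $2n$ points, and the functions are $Ch^{-2}$-Lipschitz in the doses. The covering numbers are thus polynomial in $n$.

*Part (i).* Suppose that $n^{2/5}E_{P_0}R(\tilde\pi_h)\to0$ along a subsequence. By (7), with probability tending to one $\tilde\vartheta$ lies in the cube $B$ of half-width $n^{-1/5}$ centred at $\vartheta_0$. Put $\ell=2(h+n^{-1/5})$, and let $B'$ be $B$ shifted by $-2\ell$ in the coordinate $a_1$. Let $m$ and $m'$ be the maxima of $\hat V_h$ over $B$ and $B'$. By the rule for ties, $\tilde\vartheta\in B$ implies $m>m'$.

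Transform the data by exchanging, through translation, the dose intervals $[1/4-\ell,1/4+\ell)$ and $[1/4-3\ell,1/4-\ell)$. This exchanges $m$ and $m'$. It preserves the law of $(X,A)$ and changes the mean response by $O(\ell^2)$ on a set of probability $4\ell$. The chi-squared divergence per observation is therefore $O(\ell^5)=O(1/n)$, and that of the whole sample is bounded.

By the Cauchy–Schwarz inequality, the event $\{m\le m'\}$, whose probability tends to zero, also has probability tending to zero for the transformed data. For the original data, then, both $m>m'$ and $m'>m$ have probability tending to one. This is a contradiction.

*Part (ii).* Suppose that the worst-case expected regret is $O(n^{-r'})$ along a subsequence. Choose $r''$ with $r_1(\beta)<r''<r'$, and put $s_n=n^{-r''/2}$. By (7), under any sequence of distributions in $\mathcal P$ with optimum $\vartheta_0$,
$$
\operatorname{pr}(\|\tilde\vartheta-\vartheta_0\|\le s_n)\to1 . \tag{S12}
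$$
Since $r'>2/5$, part (i) excludes $h\le n^{-1/5}$ along any further subsequence. Two cases remain.

*Case 1: $n^{-1/5}<h\le n^{-1/(3\beta-2)}$.* Put $\delta=(nh)^{-1/3}$, so that $n^{-r_1(\beta)/2}\le\delta\le n^{-4/15}$. Both $s_n/\delta$ and $s_n/h$ tend to zero at a polynomial rate. For $\|\vartheta-\vartheta_0\|\le s_n$, let
$$
T(\vartheta)=\hat V_h(1/2+\delta,a_1,a_2)-\hat V_h(\tau,a_1,a_2).
$$
Under $P_0$, the symmetry of $\kappa$ gives
$$
ET(\vartheta)=\int_\tau^{1/2+\delta}\{-(x-1/2)-(a_1-1/4)^2+(a_2-3/4)^2\}\,dx=-\delta^2/2+O(s_n^2).
$$
The function averaged in $T(\vartheta)-T(\vartheta_0)$ is bounded by $C/h$ and has second moment at most $C(s_n/h+\delta s_n^2/h^3)$. Since $\rho/h=\delta^3\log n$, Lemma S1 shows that, with probability tending to one,
$$
\sup_{\|\vartheta-\vartheta_0\|\le s_n}|T(\vartheta)-T(\vartheta_0)|
\le Cs_n^2+C\delta^2\Big\{\Big(\frac{s_n\log n}\delta\Big)^{1/2}+\frac{s_n(\log n)^{1/2}}h+\delta\log n\Big\}=o(\delta^2).
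$$

The variance of $T(\vartheta_0)$ has exact order $\delta/(nh)=\delta^4$, because the conditional variance of $Y$ is bounded away from zero. Its $n$ summands are $O\{1/(nh)\}=o(\delta^2)$. Lindeberg's theorem therefore gives $\liminf\operatorname{pr}\{T(\vartheta_0)>\delta^2\}>0$. Together with (S12), this implies $T(\tilde\vartheta)>0$ with probability bounded away from zero, although $\tilde\vartheta$ maximizes $\hat V_h$.

*Case 2: $h>n^{-1/(3\beta-2)}$.* There is a smooth, compactly supported function $\chi$ that vanishes near zero and has $\mu=\int\kappa\chi'>0$. Otherwise $\kappa$ would be constant on each open half-line, and hence zero. Rescale $\chi$ so that $\xi(a)=h^\beta\chi\{(a-1/4)/h\}$ has $\|\xi\|_\beta\le1$ for all $h\le1$.

For small $h$ we have $|\xi|\le|u|/2$, since $\beta>2$ and $\chi$ vanishes near zero. The distribution with mean $Q_0+\xi$ thus has optimum $\vartheta_0$ and regret at least $R_0/2$. It belongs to $\mathcal P$ when $c_0$ is small, and we take it as the true distribution.

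Near $\vartheta_0$, the expectation of $\hat V_h$ depends on $a_1$ only through $\tau f(a_1)$, where
$$
f(a)=-(a-1/4)^2+h^\beta\int\kappa(z)\,\chi\Big(\frac{a-1/4}h+z\Big)\,dz .
$$
Here $f'(1/4)=\mu h^{\beta-1}$, and $|f''|\le3$ for large $n$. Put $t=\mu h^{\beta-1}/12$. Since $h^{\beta-1}>n^{-r_1(\beta)/2}$, we have $s_n=o(t)$. Also $f'\ge6t$ within distance $2t$ of $1/4$. For every $\|\vartheta-\vartheta_0\|\le s_n$, increasing $a_1$ by $t$ therefore raises the expectation of $\hat V_h$ by at least $2t^2$.

By Lemma S1, with probability tending to one the sampling error of this increment is uniformly at most $C\{t(\rho/h^3)^{1/2}+\rho/h\}$. Because $\beta>3$, we have $\rho/h^{2\beta+1}\to0$, so the error is $o(t^2)$. No point within $s_n$ of $\vartheta_0$ then maximizes $\hat V_h$, contradicting (S12).

*Part (iii).* Put $s=\|\vartheta-\vartheta^*\|$. By (S1) and (S2), $\hat V_h(\vartheta)-\hat V_h(\vartheta^*)$ has bias at most $Ch^{\beta-1}s$. It averages a function bounded by $C/h$ whose second moment is at most $C(s^2/h^3+s/h)$. By Lemma S1, with probability at least $1-n^{-2}$ the maximizer satisfies
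$$
c_0s^2\le R(\tilde\pi_h)\le C\{h^{\beta-1}s+s(\rho/h^3)^{1/2}+(\rho s/h)^{1/2}+\rho/h\}.
$$
For $\rho\le h$, it follows that
$$
R(\tilde\pi_h)\le C\{h^{2\beta-2}+\rho/h^3+(\rho/h)^{2/3}\}.
$$
With $h=\rho^{1/\max(2\beta+1,\,3\beta-2)}$, each term is at most $h^{2\beta-2}=\rho^{r_1(\beta)}$. The exceptional event contributes at most $2n^{-2}$. □
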